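\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal Depth Dependence of Per-Parameter\\ $\mu$P Learning Rates in ReLU MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random ReLU networks of width $n$ and depth $L$ with a mean-field initialization. Jelassi et al.\ showed that the largest global learning rate for which the first-order change in pre-activations stays bounded scales like $L^{-3/2}$. We determine how much can be gained by giving each parameter its own nonnegative rate, chosen with full knowledge of the network. If $n\gg L\log L$, the largest effective rate that all layers can have at once is $(C_*+o(1))L^{-7/6}$, where $C_*=(7/6)^{5/3}(21/\pi^2)^{1/12}$. In wider networks, layerwise preconditioners of condition number $\kappa\le L^2$ improve on $L^{-3/2}$ by a factor of order exactly $\kappa^{1/6}$ if they are diagonal, and $\kappa^{1/4}$ in general. Updates computed from the gradient alone do not even improve the constant.
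\end{abstract}

\section{Introduction}
Tuning the learning rate of a large network is costly, so one would like to know in advance how it should scale with the size of the network. The maximal update ($\mu$P) heuristic of \cite{yang} selects the largest rate for which one step changes the hidden pre-activations by a bounded amount. Jelassi, Hanin, Ji, Reddi, Bhojanapalli and Kumar \cite{jelassi} found that in a ReLU MLP of depth $L$ this rate has order $L^{-3/2}$. They set up their computation with a separate rate $\eta_\mu$ for each parameter $\mu$, and then specialize to equal rates. This note asks how far that freedom can improve their exponent. The answer is from $3/2$ to $7/6$, and no further.

\subsection{Overview of the $\mu$P Depth Scaling}
We use the network of \cite{jelassi} with a scalar output $f=z^{(L+1)}$:
\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}),\qquad \sigma(t)=\max\{0,t\}.
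\]
The input and the hidden layers have dimension $n$. The weights are independent, with
\begin{equation}\label{eq:init}
W^{(\ell)}_{ij}\sim\mathcal N(0,2/n)\quad(\ell\le L),\qquad W^{(L+1)}_{j}\sim\mathcal N(0,1/n^2).
\end{equation}
The batch is one datapoint with $\|x\|^2=n$ and label $1$, so the loss is $\mathcal L=\frac12(f-1)^2$. For an update $(\Delta\mu)$ of the parameters, put
\[
\Delta z^{(\ell)}=\sum_\mu\partial_\mu z^{(\ell)}\,\Delta\mu,\qquad M_\ell^2=\frac1n\|\Delta z^{(\ell)}\|^2,\qquad \ell=1,\dots,L.
\]
Thus $\Delta z^{(\ell)}$ is the \emph{first-order} change. It is the quantity computed in the proof in \cite{jelassi}, and all our statements concern it. For gradient descent with global rate $\eta$, the result of \cite{jelassi} is that $\E M_\ell^2$ has order $\eta^2\ell^3$.

Chizat and Netrapalli \cite{chizat} gave this law a geometric form. For gradient descent with balanced layerwise rates, the angle between $\Delta z^{(\ell)}$ and the backward pass has cosine of order $\ell^{-1/2}$. The law has since been extended to other architectures \cite{chen,wu}. Other optimizers have been studied at fixed depth \cite{ishikawa} and in residual networks with rescaled branches \cite{zheng,wong}. These works analyze given update rules or give sufficient conditions for stability. We know of no earlier result that finds the best depth dependence over all per-parameter rates or all preconditioners.

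\subsection{Main Result: The Exponent $7/6$}
To compare different updates, define the \emph{effective learning rate} of layer $\ell$ by
\[
\eta^{(\ell)}=-\frac{\sum_{\mu\in\ell}\Delta\mu\;\partial_\mu\mathcal L}{\sum_{\mu\in\ell}(\partial_\mu\mathcal L)^2}.
\]
This is the rate at which gradient descent would obtain the same first-order loss decrease from that layer. When $\Delta\mu=-\eta_\mu\partial_\mu\mathcal L$, it is a weighted average of the $\eta_\mu$ in the layer. The $\mu$P learning rate of a class of updates is
\begin{equation}\label{eq:etastar}
\eta^*=\sup\Big\{\min_{\ell\le L}\eta^{(\ell)}\ :\ \text{the update is in the class and }\max_{\ell\le L}M_\ell\le1\Big\}.
\end{equation}
The supremum is taken after the weights are drawn, so $\eta^*$ is random.

Let $\eta^*_{\rm par}$ be the value of \eqref{eq:etastar} for the class $\Delta\mu=-\eta_\mu\partial_\mu\mathcal L$ with arbitrary $\eta_\mu\ge0$. Throughout, $c$ and $C$ denote positive absolute constants, and ``with high probability'' means with probability tending to $1$.

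\begin{theorem}\label{thm:main}
Suppose $L\to\infty$ and $L\log n/n\to0$. Then, in probability,
\[
L^{7/6}\,\eta^*_{\rm par}\ \longrightarrow\ C_*=\Big(\frac76\Big)^{5/3}\Big(\frac{21}{\pi^2}\Big)^{1/12}\approx1.377 .
\]
Moreover, with high probability, every choice of rates $\eta_\mu\geq 0$ with $\max_\ell M_\ell\le1$ satisfies
\begin{equation}\label{eq:profile}
\eta^{(1)}+\dots+\eta^{(\ell)}\le C\,(L-\ell+1)^{-1/6}\qquad\text{for all }\ell\le L.
\end{equation}
\end{theorem}

The next theorem says how unequal the rates must be, and what non-diagonal preconditioning adds. Consider updates $\Delta W^{(\ell)}=-P_\ell\nabla_{W^{(\ell)}}\mathcal L$, where each $P_\ell$ is a symmetric positive definite operator on $\R^{n\times n}$ with condition number at most $\kappa$. Let $\eta^*_{\rm mat}(\kappa)$ be the value of \eqref{eq:etastar} for this class, and $\eta^*_{\rm diag}(\kappa)$ its value when the $P_\ell$ must be diagonal.

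\begin{theorem}\label{thm:kappa}
Suppose $L\to\infty$ and $L^3\log n/n\to0$, and let $\kappa\ge1$ depend arbitrarily on $L$. With high probability, up to absolute constant factors,
\[
\eta^*_{\rm diag}(\kappa)\asymp L^{-3/2}\min\{\kappa,L^2\}^{1/6},\qquad
\eta^*_{\rm mat}(\kappa)\asymp L^{-3/2}\min\{\kappa,L^2\}^{1/4}.
\]
In the diagonal case this order is attained with every individual $\eta_\mu$ at least of this order.
\end{theorem}

In particular, the exponent is still $7/6$ if one measures the smallest individual rate in place of the effective rates. All of these gains require information about the weights that the gradient does not contain.

\begin{theorem}\label{thm:local}
Suppose $L\to\infty$ and $L\log n/n\to0$, and fix $\varepsilon>0$. Consider any rule that computes the update from $x$, the vectors $z^{(\ell)}$ and $\nabla_{z^{(\ell)}}\mathcal L$, and independent randomness. With high probability,
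\[
\max_\ell M_\ell\le1\quad\Longrightarrow\quad\min_\ell\eta^{(\ell)}\le(\sqrt3+\varepsilon)L^{-3/2}.
\]
With high probability, gradient descent with one rate per layer achieves both $\max_\ell M_\ell\le1$ and $\min_\ell\eta^{(\ell)}\ge(\sqrt3-\varepsilon)L^{-3/2}$.
\end{theorem}

This covers the first step of Adam, sign descent, Shampoo, Muon and K-FAC.

Here is an informal account of the exponent $7/6$. Suppose the earlier layers have total effective rate $s$. Each further layer then adds $s^2$ to $M_\ell^2$. It turns out that this can be cancelled by a push of size $s^3$ per layer, in a direction unrelated to the gradient. Nonnegative rates push most cheaply through neurons whose gradient is small. Using a fraction $\delta$ of the neurons, a layer of effective rate $a$ pushes by $a/\delta$ and adds $a^2/\delta^3$ to $M_\ell^2$. The requirements $a/\delta\gtrsim s^3$ and $a^2/\delta^3\lesssim s^2$ force $a\gtrsim s^7$. But $a$ is the increment of $s$, so $s$ blows up within about $s^{-6}$ layers. Hence $s\lesssim L^{-1/6}$ in the middle of the network.

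The proof rests on Gordon's comparison inequality \cite{gordon} and on the idea that convexity makes it two-sided \cite{stojnic,toh}. That method was applied layer by layer to deep random feature models in \cite{bosch}.

\section{Proof of Theorem \ref{thm:main}}
\subsection{Notation and Problem Setting}
About half of the neurons in a layer are active, so on $\R^n$ we use
\[
\ip uv=\frac2n\sum_iu_iv_i,\qquad |u|^2=\ip uu .
\]
Let $h_0=x$ and $h_\ell=\sigma(z^{(\ell)})$. Let $D_\ell$ be the projection onto the coordinates with $z_i^{(\ell)}>0$, and call vectors in its range \emph{active}. Put
\[
v_\ell=\Delta z^{(\ell)},\qquad u_\ell=\Delta W^{(\ell)}h_{\ell-1},\qquad b_\ell=n\nabla_{z^{(\ell)}}f .
\]
With $v_0=0$, $D_0=I$ and $b_L=nD_LW^{(L+1)\top}$, the chain rule gives
\begin{equation}\label{eq:rec}
v_\ell=W^{(\ell)}D_{\ell-1}v_{\ell-1}+u_\ell,\qquad b_{\ell-1}=D_{\ell-1}W^{(\ell)\top}b_\ell .
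\end{equation}
Let $e_\ell=b_\ell/|b_\ell|$, let $Q_\ell$ be the projection onto $e_\ell^\perp$, and write
\[
a_\ell=\ip{b_\ell}{u_\ell},\qquad s_\ell=a_1+\dots+a_\ell,\qquad r_\ell=|D_\ell v_\ell|,\qquad r'_\ell=|(I-D_\ell)v_\ell| .
\]
Then $r_\ell^2+r_\ell'^2=2M_\ell^2$. Splitting along $e_\ell$, the recursion for $v_\ell$ is equivalent to the equations
\begin{gather}
\ip{b_\ell}{v_\ell}=s_\ell,\label{eq:cons}\\
Q_\ell\big(v_\ell-u_\ell-W^{(\ell)}D_{\ell-1}v_{\ell-1}\big)=0\label{eq:true}
\end{gather}
for all $\ell$. The first is the identity behind the feature speed formula of \cite{chizat}. Since $-\nabla_{W^{(\ell)}}\mathcal L=(1-f)\,b_\ell h_{\ell-1}^\top/n$, we have
\begin{equation}\label{eq:eff}
a_\ell=\eta^{(\ell)}\,(1-f)\,|b_\ell|^2\,\|h_{\ell-1}\|^2/n .
\end{equation}
When $f<1$ and $h_{\ell-1}\neq0$, nonnegative rates $\eta_\mu$ produce exactly the vectors $u_\ell$ in the cone
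\[
\mathcal K_\ell=\{(\lambda_ib_{\ell,i})_{i\le n}:\ \lambda_i\ge0\}.
\]
Finally, set $\nu=C_0\sqrt{\log n/n}$ with $C_0$ a large constant. Our hypothesis says that $\nu=o(L^{-1/2})$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and all $o(1)$ terms are uniform in $\ell$.

\subsection{Proof Details}
We first separate the activation patterns from the weights, by the symmetrization of Hanin and Nica \cite{haninnica}.

\begin{lemma}\label{lem:model}
Outside an event of probability at most $L2^{-n}$, and after changing the signs of coordinates, we may assume that the diagonal entries of $D_1,\dots,D_L$ in \eqref{eq:rec} are i.i.d.\ Bernoulli$(1/2)$ and independent of the matrices there, which have law \eqref{eq:init}. Let $\mathcal F$ be generated by all the $D_\ell$ and $b_\ell$, $1\le\ell\le L$. Then:
\begin{enumerate}
\item[(i)] $e_\ell=\beta_\ell/|\beta_\ell|$, where, given the $D_\ell$, the $\beta_\ell$ are independent standard Gaussian active vectors.
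\item[(ii)] Given $\mathcal F$, the matrices $Q_\ell W^{(\ell)}$ have the joint law they would have if the $W^{(\ell)}$ were drawn afresh.
\item[(iii)] With high probability, $|f|\le\nu$, and all $|b_\ell|$ and $\|h_\ell\|^2/n$ equal $1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize the weights as $W^{(\ell)}=\Xi_\ell V_\ell\Xi_{\ell-1}$. Here the $V_\ell$ have law \eqref{eq:init}, the matrices $\Xi_1,\dots,\Xi_L$ are diagonal with independent uniform signs, and $\Xi_0,\Xi_{L+1}$ are identities. Given all the $V_k$ and $\Xi_1,\dots,\Xi_{\ell-1}$, the signs of $z^{(\ell)}$ are uniform unless $h_{\ell-1}=0$. The vectors $\Xi_\ell u_\ell,\Xi_\ell v_\ell,\Xi_\ell b_\ell$ satisfy \eqref{eq:rec} with $V_\ell$ in place of $W^{(\ell)}$. This change preserves $a_\ell$, $M_\ell$ and membership in $\mathcal K_\ell$, and we rename $V_\ell$ as $W^{(\ell)}$.

Put $\beta_L=b_L$ and $\beta_{\ell-1}=D_{\ell-1}W^{(\ell)\top}e_\ell$. The vector $e_\ell$ is independent of $W^{(\ell)}$. Given $e_\ell$, the standard Gaussian vector $W^{(\ell)\top}e_\ell$ is independent of $Q_\ell W^{(\ell)}$. Downward induction on $\ell$ gives (i) and (ii).

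The numbers $|b_\ell|^2$ and $\|h_\ell\|^2/n$ are partial products of independent variables with mean $1$ and variance $5/n$. Since $(1+5/n)^L\to1$, Doob's inequality shows that they are uniformly $1+o(1)$. Also $\E f^2=1/n$. This proves (iii).
\end{proof}

By (iii) and \eqref{eq:eff}, we have $\eta^{(\ell)}=(1+o(1))a_\ell$, so it suffices to study the $a_\ell$. Let $\Omega\in\mathcal F$ be the event that all $|b_\ell|=1+o(1)$. On $\Omega$, equation \eqref{eq:cons} gives
\begin{equation}\label{eq:trivial}
s_\ell\le2M_\ell .
\end{equation}

Next we replace the random matrices by random vectors. Given $\mathcal F$, take independent standard Gaussian vectors $\xi_\ell\in\R^n$ and standard Gaussian active vectors $g_\ell$. Consider the two systems
\begin{equation}\label{eq:aux}
\big|Q_\ell(v_\ell-u_\ell-r_{\ell-1}\xi_\ell)\big|\le\ip{g_{\ell-1}}{v_{\ell-1}}\pm\nu r_{\ell-1},\qquad\ell=1,\dots,L,
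\end{equation}
which we call \eqref{eq:aux}$_+$ and \eqref{eq:aux}$_-$.

\begin{lemma}\label{lem:gordon}
Condition on $\mathcal F$, and let $\mathcal C$ be a set of sequences $(u_\ell,v_\ell)_{\ell\le L}$. If $\mathcal C$ is a countable union of compact sets, then
\[
\Prob\big(\mathcal C\text{ contains a solution of \eqref{eq:true}}\big)\le2\,\Prob\big(\mathcal C\text{ contains a solution of \eqref{eq:aux}}_+\big).
\]
If $\mathcal C$ is compact and convex, then
\[
\Prob\big(\mathcal C\text{ contains no solution of \eqref{eq:true}}\big)\le2\,\Prob\big(\mathcal C\text{ contains no solution of \eqref{eq:aux}}_-\big).
\]
\end{lemma}

\begin{proof}
We use the following form of Gordon's inequality \cite{gordon}. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$ for all indices, and with equality when $i=i'$. Then, for any constants $F_{ij}$, the variable $\min_i\max_j(X_{ij}+F_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+F_{ij})$. Passing to finite nets extends this to continuous processes on compact sets.

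By monotone convergence we may take $\mathcal C$ compact and nonempty. Let $\omega=(u_\ell,v_\ell)$ range over $\mathcal C$, and let $p=(p_\ell)$ range over the sequences with $p_\ell\perp e_\ell$ and $|p_\ell|\le1$. With independent $\zeta_\ell\sim\mathcal N(0,2/n)$, set
\begin{align*}
X&=\sum_\ell\Big(\ip{p_\ell}{W^{(\ell)}D_{\ell-1}v_{\ell-1}}+\zeta_\ell|p_\ell|r_{\ell-1}\Big),\\
Y&=\sum_\ell\Big(r_{\ell-1}\ip{p_\ell}{\xi_\ell}-|p_\ell|\ip{g_{\ell-1}}{v_{\ell-1}}\Big),\\
F_\pm&=\sum_\ell\Big(\ip{p_\ell}{u_\ell-v_\ell}\mp\nu|p_\ell|r_{\ell-1}\Big).
\end{align*}
By Lemma \ref{lem:model}(ii), the covariance of $X$ minus that of $Y$, at the indices $(\omega,p)$ and $(\tilde\omega,\tilde p)$, is
\[
\frac2n\sum_\ell\big(|p_\ell||\tilde p_\ell|-\ip{p_\ell}{\tilde p_\ell}\big)\big(r_{\ell-1}\tilde r_{\ell-1}-\ip{D_{\ell-1}v_{\ell-1}}{D_{\ell-1}\tilde v_{\ell-1}}\big).
\]
This is nonnegative, and it vanishes if $\omega=\tilde\omega$ or $p=\tilde p$. Apply Gordon's inequality to $X,Y$ with $i=\omega$, and to $-X,-Y$ with $i=p$. In the stochastic order we get
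\[
\min_\omega\max_p(X+F_+)\succeq\min_\omega\max_p(Y+F_+),\qquad
\max_p\min_\omega(X+F_-)\preceq\max_p\min_\omega(Y+F_-).
\]
The event that all $|\zeta_\ell|\le\nu$ is independent of the weights and has probability at least $1/2$.

On this event, a solution of \eqref{eq:true} makes $\min_\omega\max_p(X+F_+)\le0$. The inequality $\min_\omega\max_p(Y+F_+)\le0$ says that \eqref{eq:aux}$_+$ has a solution. This proves the first claim.

Suppose that $\mathcal C$ is convex and contains no solution of \eqref{eq:true}. The left sides of \eqref{eq:true} then range over a compact convex set that misses $0$. A separating hyperplane gives $\max_p\min_\omega(X+F_-)>0$ on the same event. A solution of \eqref{eq:aux}$_-$ makes $\max_p\min_\omega(Y+F_-)\le0$. This proves the second claim.
\end{proof}

We drop the layer index when only one layer is involved. By Bernstein's inequality, with probability $1-O(n^{-10})$ the Gram matrix of $\beta,\ g,\ D\xi,\ (I-D)\xi$ is entrywise within $\nu$ of the identity. We work on this event for all layers. Gram--Schmidt then gives an orthonormal \emph{frame}
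\[
e,\quad\hat g,\quad\hat\xi,\quad\hat\xi'
\]
whose members are within $O(\nu)$ of those four vectors. The first three are active, and $D\hat\xi'=0$.

The next lemma describes what nonnegative rates can do in a direction independent of the gradient. It is used in both halves of the proof.

\begin{lemma}\label{lem:clip}
Fix $0\le\psi\le1$ and $\nu^2\le\delta\le1$. Let $q=\sqrt{1-\psi^2}\,g-\psi D\xi$, and let $d$ be the active vector with entries
\[
d_i=\sgn(\beta_i)\big(\sgn(\beta_i)q_i-|\beta_i|/\delta\big)_+ .
\]
Then $d\in\mathcal K$, and $\ip{q-d}{u}\le\delta^{-1}\ip\beta u$ for all $u\in\mathcal K$. With probability $1-O(n^{-10})$, both $\ip gd$ and $\ip\xi d$ are $O(\delta)$, and
\[
|d|^2=\frac{2\delta}{3\pi},\qquad\ip qd=\frac\delta\pi,\qquad\ip\beta d=\frac{\delta^2}{3\pi}
\]
up to factors $1+O(\delta^2+\nu/\sqrt\delta)$.
\end{lemma}

\begin{proof}
The first two claims hold coordinate by coordinate. On an active coordinate, $Z=\sgn(\beta_i)q_i$ is standard normal. It is independent of $\tau=|\beta_i|/\delta$, which has density $\delta\sqrt{2/\pi}\,e^{-\delta^2\tau^2/2}$ on $[0,\infty)$. The integrals over $\tau\ge0$ of
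\[
(Z-\tau)_+^2,\qquad Z(Z-\tau)_+,\qquad\tau(Z-\tau)_+
\]
are $Z_+^3/3$, $Z_+^3/2$ and $Z_+^3/6$. Since $\E Z_+^3=\sqrt{2/\pi}$, the three means have the stated values up to factors $1+O(\delta^2)$.

Let $R^2=g_i^2+\xi_i^2$. Each of $d_i^2$, $q_id_i$, $\beta_id_i/\delta$, $g_id_i$ and $\xi_id_i$ is bounded in absolute value by $R^2\mathbf 1\{\tau\le R\}$. Its $k$th absolute moment is therefore at most $\delta\,\E R^{2k+1}\le C^kk!\,\delta$. By Bernstein's inequality, each of the five averages is within $O(\nu\sqrt\delta+\nu^2)=O(\nu\sqrt\delta)$ of its mean.
\end{proof}

We now turn to the upper bound on $\eta^*_{\rm par}$. Fix a small $\psi$ with $\nu\le\psi^3$. Let $q_\ell,d_\ell$ be as in Lemma \ref{lem:clip} with $\delta=\pi\psi^4/4$, assume the estimates of that lemma in every layer, and set
\begin{equation}\label{eq:p}
p_\ell=Q_\ell\Big(q_\ell-d_\ell-\frac{\psi^3}4(I-D_\ell)\xi_\ell\Big).
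\end{equation}
For integers $1\le j<j+T\le L$ and $m\ge\psi^{-2}$, define the cutoff
\[
\chi_\ell=\min\Big\{1,\ \frac{\ell-j}m,\ \frac{j+T-\ell}m\Big\}^2\quad(j\le\ell\le j+T),\qquad\chi_\ell=0\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:window}
Let $\mathcal E=\psi^4+\nu+\psi/m$. Every solution of \eqref{eq:aux}$_+$ satisfies
\[
\sqrt{\tfrac7{12}}\,\psi^2\sum_\ell\chi_\ell\ip{e_\ell}{v_\ell}\le\sum_\ell\chi_\ell\ip{p_\ell}{u_\ell}+\Big(\frac{\psi^3}2+C\mathcal E\Big)\sum_{\ell=j}^{j+T-1}M_\ell .
\]
The same holds if $d_\ell$ is replaced by $0$ in \eqref{eq:p}.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:clip}, in either case
\[
p=\Big(1-\frac{\psi^2}2+O(\psi^3)\Big)\hat g-\big(\psi+O(\psi^4+\nu)\big)\hat\xi-\Big(\frac{\psi^3}4+O(\nu)\Big)\hat\xi'-d^\circ .
\]
Here $d^\circ$ is active and orthogonal to the frame, and $|d^\circ|^2\le|d|^2\le\psi^4/6+O(\psi^5)$. Hence $|p|=1+O(\psi^3)$ and $\ip p\xi=-\psi-\psi^3/4+O(\mathcal E)$. Pairing the vector in \eqref{eq:aux}$_+$ with $p_\ell$ gives
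\begin{align*}
0\le{}&\ip{p_\ell}{u_\ell}-\ip{D_\ell p_\ell}{v_\ell}+|p_\ell|\ip{\hat g_{\ell-1}}{v_{\ell-1}}\\
&+\Big(\frac{\psi^3}4+C\mathcal E\Big)r'_\ell-\Big(\psi+\frac{\psi^3}4-C\mathcal E\Big)r_{\ell-1}.
\end{align*}
Multiply by $\chi_\ell$, sum over $\ell$, and add the left side of the claimed inequality to both sides. On the right, the terms linear in $v_\ell$ add up to $\ip{t_\ell}{v_\ell}$, where
\[
t_\ell=\chi_{\ell+1}|p_{\ell+1}|\,\hat g_\ell-\chi_\ell D_\ell p_\ell+\sqrt{\tfrac7{12}}\,\psi^2\chi_\ell e_\ell .
\]
This vector is active, so $\ip{t_\ell}{v_\ell}\le|t_\ell|r_\ell$.

Let $j<\ell<j+T$ and $\theta=\chi_{\ell+1}-\chi_\ell$. The sequence $\sqrt{\chi}$ is $1/m$-Lipschitz and $\sqrt{\chi_\ell}\ge1/m$. Therefore $\chi_{\ell+1}\le4\chi_\ell$ and $|\theta|\le3\sqrt{\chi_\ell}/m$. The component of $t_\ell$ along $\hat\xi_\ell$ is $\chi_\ell(\psi+O(\psi^4+\nu))$. Since $\frac14+\frac7{12}+\frac16=1$ and $1/m\le\psi^2$, the rest of $t_\ell$ has squared norm
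\[
\Big(\theta+\chi_\ell\big(\tfrac12\psi^2+O(\psi^3)\big)\Big)^2+\chi_\ell^2\Big(\tfrac7{12}\psi^4+|d^\circ|^2\Big)\le\chi_\ell^2\psi^4(1+C\psi)+\frac{C\chi_\ell\psi^2}m .
\]
The inequality $\sqrt{X^2+Y}\le X+Y/(2X)$ now gives
\[
|t_\ell|\le\chi_\ell\big(\psi+\psi^3/2\big)+C\mathcal E .
\]
This also holds for $\ell=j$, where $|t_j|\le2/m^2$. All other $t_\ell$ vanish. For $j\le\ell<j+T$, the total coefficient of $r_\ell$ is thus at most
\[
\chi_\ell\big(\psi+\psi^3/2\big)-\chi_{\ell+1}\big(\psi+\psi^3/4\big)+C\mathcal E\le\psi^3/4+C\mathcal E .
\]
The coefficient of $r'_\ell$ obeys the same bound, and $r_\ell+r'_\ell\le2M_\ell$.
\end{proof}

Transferred to the network, this says that a large $s_j$ forces $s_\ell$ to keep growing.

\begin{proposition}\label{prop:growth}
For each $\gamma\in(0,1/10]$ there is $c_\gamma>0$ such that the following holds for large $L$. Fix $\psi\le c_\gamma$ with $\nu\le c_\gamma\psi^3$, and let $\Lambda=4/(\pi\psi^4)$. On $\Omega$, outside an event of probability $O(n^{-9})$, every update with all $u_\ell\in\mathcal K_\ell$ satisfies
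\begin{equation}\label{eq:growth}
\Lambda\,(s_{j+T}-s_j)\ \ge\ (1-\gamma)\sqrt{\tfrac7{12}}\,\psi^2\,T s_j-(1+\gamma)\frac{\psi^3}2\sum_{\ell=j}^{j+T-1}M_\ell
\end{equation}
whenever $1\le j<j+T\le L$ and $T\ge\psi^{-2}/c_\gamma$.
\end{proposition}

\begin{proof}
Consider a solution of \eqref{eq:aux}$_+$ that satisfies \eqref{eq:cons} and has $u_\ell\in\mathcal K_\ell$. Then $a_\ell\ge0$, so $s_\ell$ is nondecreasing. Since $u_\ell$ is active, Lemma \ref{lem:clip} gives
\begin{equation}\label{eq:price}
\ip{p_\ell}{u_\ell}=\ip{q_\ell-d_\ell}{u_\ell}-\ip{q_\ell-d_\ell}{e_\ell}\ip{e_\ell}{u_\ell}\le\big(1+O(\psi^3)+o(1)\big)\Lambda a_\ell .
\end{equation}
Also $\sum_\ell\chi_\ell a_\ell\le s_{j+T}-s_j$ and $\sum_\ell\chi_\ell\ip{e_\ell}{v_\ell}\ge(1-o(1))(T-2m)s_j$. Take $m=\lceil\gamma T/10\rceil$, so that $\mathcal E\le Cc_\gamma\psi^3/\gamma$. For small $c_\gamma$, Lemma \ref{lem:window} yields \eqref{eq:growth}.

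Now apply the first part of Lemma \ref{lem:gordon} to the set of sequences that satisfy \eqref{eq:cons}, have $u_\ell\in\mathcal K_\ell$, and violate \eqref{eq:growth} for some admissible $j,T$. This set is determined by $\mathcal F$. It is the intersection of a closed set with an open set, and hence a countable union of compact sets.
\end{proof}

We use the proposition twice. The first use gives \eqref{eq:profile}.

\begin{lemma}\label{lem:crude}
With high probability, every update with $u_\ell\in\mathcal K_\ell$ and $\max_\ell M_\ell\le1$ has $s_j\le C(L-j+1)^{-1/6}$ for all $j$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:growth} with $\gamma=1/10$ to the $O(\log L)$ values $\psi=2^{-i}c_\gamma\ge L^{-1/6}$, $i\geq0$. If $s_j\ge\psi$, then \eqref{eq:growth} gives $s_{j+T}-s_j\ge T\psi^3/(8\Lambda)$. So $s_\ell$ reaches $2\psi$ within $C\Lambda\psi^{-2}$ layers, unless the network ends first. At the top value $\psi=c_\gamma$, the same inequality makes $s_\ell$ exceed $2$ within $C\Lambda$ layers, which \eqref{eq:trivial} forbids. Summing a geometric series, we obtain
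\begin{equation}\label{eq:doubling}
s_j\ge\psi\quad\Longrightarrow\quad L-j+1\le C\Lambda\psi^{-2}.
\end{equation}
Here $\Lambda\psi^{-2}\le C\psi^{-6}$. If $s_j\le2L^{-1/6}$ there is nothing to prove. Otherwise take the largest of our values $\psi$ with $\psi\le s_j$. It is at least $cs_j$, because $s_j\le2$.
\end{proof}

The second use gives the constant. Put
\[
A=\frac\pi{48}\Big(\frac{12}7\Big)^{7/2}=\Big(\frac67\Big)^3\frac\pi{\sqrt{21}},\qquad\text{so that}\qquad C_*=\Big(\frac76\Big)^{7/6}A^{-1/6}.
\]

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Fix $S_0>(7/(6A))^{1/6}$. For small $\gamma$, the solution of
\begin{equation}\label{eq:ode}
S'=(1-14\gamma)AS^7,\qquad S(0)=S_0,
\end{equation}
blows up at the time $t_*=1/(6(1-14\gamma)AS_0^6)<1/7$.

For fixed $S,\tau>0$, apply \eqref{eq:growth} with $\psi=\sqrt{12/7}\,SL^{-1/6}$ and $T=\lfloor\tau L\rfloor$. If $s_j\ge SL^{-1/6}$ and all $M_\ell\le1$, its right side is at least $(1-13\gamma)T\psi^3/12$. Hence, for large $L$,
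\[
L^{1/6}s_j\ge S\quad\Longrightarrow\quad L^{1/6}s_{j+T}\ge S+(1-14\gamma)A\tau S^7 .
\]
This is one step of Euler's scheme for \eqref{eq:ode}. Choose $\tau$ so small that, before time $t_*$, the scheme exceeds $2C(1/7-t_*)^{-1/6}$, with $C$ from Lemma \ref{lem:crude}. This involves finitely many deterministic values of $S$, so all the implications hold together with high probability.

Let $j=\lceil6L/7\rceil$. If $s_j\ge S_0L^{-1/6}$, the implications contradict Lemma \ref{lem:crude}. Therefore $\min_\ell a_\ell\le s_j/j\le\frac76S_0L^{-7/6}$. The number $\frac76S_0$ can be taken arbitrarily close to $C_*$.
\end{proof}

In \cite{jelassi} the constraint is imposed in expectation. The inequalities \eqref{eq:trivial} and \eqref{eq:growth} are linear in $(s_\ell,M_\ell)$, so they can be averaged over the event on which they hold. The argument above therefore also applies to any choice of rates with $\max_\ell\E M_\ell^2\le1$. For such rates, if $\eta$ is deterministic and $\min_\ell\eta^{(\ell)}\ge\eta$ with high probability, then $\eta\le(C_*+o(1))L^{-7/6}$.

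For the lower bound we solve \eqref{eq:aux}$_-$ explicitly. The next lemma will also be used for Theorem \ref{thm:kappa}.

\begin{lemma}\label{lem:build}
For each $\gamma\in(0,1/10]$ there is $c_\gamma>0$ with the following property. Let $a_\ell>0$ and $0<\psi_1\le\dots\le\psi_L\le c_\gamma$ be deterministic. Put $s_\ell=a_1+\dots+a_\ell$ and $\ell_0=\lceil2\psi_1^{-2}\rceil$, and assume that
\[
\nu\le c_\gamma\psi_1^3,\qquad\psi_\ell-\psi_{\ell-1}\le c_\gamma\psi_\ell^3,\qquad\psi_\ell=\psi_1\ \text{ and }\ s_\ell\le\psi_1/10\ \text{ for }\ell\le\ell_0 .
\]
Let $\mathcal U_\ell$ be closed convex sets determined by $\mathcal F$. Let $\tilde u_\ell$ be active vectors determined by $\mathcal F$ and $g_\ell$. Suppose that, with high probability, for all $\ell$ we have $\tilde u_\ell\in\mathcal U_\ell$, $\ip{b_\ell}{\tilde u_\ell}=a_\ell$, and
\begin{equation}\label{eq:trial}
\ip{\hat g_\ell}{\tilde u_\ell}\ge(1+\gamma)\frac{\psi_\ell^3}4,\qquad|\tilde u_\ell|^2\le\frac{\psi_\ell^2}5,\qquad s_\ell^2+|\tilde u_\ell|^2\le\frac{3\psi_\ell^2}4 .
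\end{equation}
Then, with high probability, there are $u_\ell\in\mathcal U_\ell$ with $\ip{b_\ell}{u_\ell}=a_\ell$ for which the solution of \eqref{eq:rec} has $\max_\ell M_\ell\le1+\nu$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the compact convex set of sequences with
\[
u_\ell\in\mathcal U_\ell,\quad|u_\ell|\le1,\quad\ip{b_\ell}{u_\ell}=a_\ell,\quad\ip{b_\ell}{v_\ell}=s_\ell,\quad M_\ell\le1+\nu .
\]
By Lemma \ref{lem:gordon}, it suffices to find a solution of \eqref{eq:aux}$_-$ in $\mathcal C$ with high probability. Since $\xi_\ell$ is independent of $\tilde u_\ell$, we may assume $\ip{\hat\xi_\ell}{\tilde u_\ell}=O(\nu)$ for all $\ell$.

Write $\psi=\psi_\ell$ and $w_\ell=\min\{\ell\psi^3/4,\ \psi/2\}$. Note that $w_\ell=\psi/2$ for $\ell\ge\ell_0$. Take $u_\ell=\tilde u_\ell$ and
\[
v_\ell=\frac{s_\ell}{|b_\ell|}e_\ell+Q_\ell(\tilde u_\ell+r_{\ell-1}\xi_\ell)+\alpha\hat g_\ell-\alpha'r_{\ell-1}\hat\xi_\ell,
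\]
where
\[
\alpha=\big(w_\ell-\ip{\hat g_\ell}{\tilde u_\ell+r_{\ell-1}\xi_\ell}\big)_+,\qquad
\alpha'=\begin{cases}0,&\ell\le\ell_0,\\(1+\gamma/4)\,\psi^2/2,&\ell>\ell_0.\end{cases}
\]
We show by induction that $w_\ell\le\ip{\hat g_\ell}{v_\ell}\le\psi/2$, that \eqref{eq:aux}$_-$ holds, and that $r_\ell\le1$.

The first claim holds because $\ip{\hat g_\ell}{v_\ell}$ is the larger of $w_\ell$ and $\ip{\hat g_\ell}{\tilde u_\ell+r_{\ell-1}\xi_\ell}$, and the latter is at most $\psi/\sqrt5+C\nu$.

For $\ell=1$, both sides of \eqref{eq:aux}$_-$ vanish. For $\ell\ge2$, the left side is at most $(\alpha^2+\alpha'^2)^{1/2}$ and the right side is at least $w_{\ell-1}-C\nu$. If $2\le\ell\le\ell_0$, then
\[
\alpha\le w_{\ell-1}-\gamma\psi^3/4+C\nu\le w_{\ell-1}-C\nu .
\]
If $\ell>\ell_0$, then $\alpha\le\psi/2-(1+\gamma)\psi^3/4+C\nu$ and $w_{\ell-1}\ge\psi/2-c_\gamma\psi^3$. Hence
\[
(w_{\ell-1}-C\nu)^2-\alpha^2\ge(1+\gamma-Cc_\gamma)\,\psi^4/4\ge\alpha'^2 .
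\]
So \eqref{eq:aux}$_-$ holds in both cases.

Expanding $D_\ell v_\ell$ along $e_\ell,\hat g_\ell,\hat\xi_\ell$ and their orthogonal complement gives
\[
r_\ell^2\le(1+o(1))s_\ell^2+\psi^2/4+(1-\alpha')^2r_{\ell-1}^2+|\tilde u_\ell|^2+C\nu .
\]
For $\ell\le\ell_0$ this is at most $r_{\ell-1}^2+0.47\psi_1^2$, so $r_\ell^2\le0.47\,\ell_0\psi_1^2\le1$. For $\ell>\ell_0$ it is at most
\[
1-(1+\gamma/4)\psi^2+(1+o(1))\psi^2+C(\psi^4+\nu)\le1 .
\]
This completes the induction. Finally $r'_\ell=r_{\ell-1}|(I-D_\ell)\xi_\ell|\le1+\nu$, so $M_\ell\le1+\nu$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix $0<c_1<C_*$, and choose $B>A$ with $c_1<(7/6)^{7/6}B^{-1/6}$. Implicit constants in this proof may depend on $c_1$ and $B$. Let $S$ solve
\[
S'=\max\{c_1,\,BS^7\},\qquad S(0)=0 .
\]
The solution is linear until the time $t_1=c_1^{-6/7}B^{-1/7}$, and it blows up at the time $\frac76t_1>1$. So on $[0,1]$ the function $S'$ is nondecreasing, Lipschitz, and constant near $0$.

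Set $a_\ell=L^{-7/6}S'(\ell/L)$. Then $s_\ell=L^{-1/6}(S(\ell/L)+O(1/L))$, and hence
\[
a_\ell\ge c_1L^{-7/6},\qquad a_\ell\ge(B-o(1))s_\ell^7 .
\]
Choose $\gamma\le1/30$ so small that $\frac\pi{48}(1+2\gamma)(\frac7{12}-\gamma)^{-7/2}<B$, and define $\psi_\ell$ by
\[
a_\ell=(1+2\gamma)\frac\pi{48}\psi_\ell^7 .
\]
Then $s_\ell^2\le(\frac7{12}-\gamma)\psi_\ell^2$. The $\psi_\ell$ have order $L^{-1/6}$ and increments $O(L^{-7/6})$. Also $\ell_0=O(L^{1/3})$ and $s_{\ell_0}=O(L^{-5/6})$. So the deterministic hypotheses of Lemma \ref{lem:build} hold for large $L$.

Let $d_\ell$ be the vector of Lemma \ref{lem:clip} with $q=g_\ell$ and $\delta=\pi\psi_\ell^4/4$. Put $\tilde u_\ell=a_\ell d_\ell/\ip{b_\ell}{d_\ell}\in\mathcal K_\ell$. By that lemma, with high probability and up to factors $1+o(1)$,
\[
\ip{\hat g_\ell}{\tilde u_\ell}=\frac{3a_\ell}\delta=(1+2\gamma)\frac{\psi_\ell^3}4,\qquad
|\tilde u_\ell|^2=\frac{6\pi a_\ell^2}{\delta^3}=(1+2\gamma)^2\frac{\psi_\ell^2}6 .
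\]
In particular $|\tilde u_\ell|^2\le(\frac16+\gamma)\psi_\ell^2$, and \eqref{eq:trial} holds. Apply Lemma \ref{lem:build} with $\mathcal U_\ell=\mathcal K_\ell$, and divide the resulting update by $1+\nu$. This gives $\eta^*_{\rm par}\ge(c_1-o(1))L^{-7/6}$ with high probability.
\end{proof}

\section{Proofs of Theorems \ref{thm:kappa} and \ref{thm:local}}
We start with Theorem \ref{thm:local}, since its last claim is needed for Theorem \ref{thm:kappa}.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $N_\ell$ be the number of active neurons in layer $\ell$. By Lemma \ref{lem:model} we may treat the $N_\ell$ as independent binomial variables. Suppose that, given the $N_\ell$, the variables $nY_\ell/2$ are independent and chi-squared with $(N_\ell-k)_+$ degrees of freedom, for a fixed $k$. Then the $Y_\ell$ are independent, with mean $1+O(1/n)$ and variance $O(1/n)$. By Doob's inequality, with high probability all products of consecutive $Y_\ell$ equal $1+o(1)$.

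For gradient descent, choose the layerwise rates so that $u_\ell=ab_\ell/|b_\ell|^2$ for a constant $a$. By \eqref{eq:cons}, \eqref{eq:true} and Lemma \ref{lem:model}(ii),
\[
v_\ell=\frac{\ell a}{|b_\ell|}e_\ell+r_{\ell-1}Q_\ell\xi_\ell
\]
with independent standard Gaussian vectors $\xi_\ell$. Thus $r_\ell^2=(1+o(1))\ell^2a^2+Y_\ell r_{\ell-1}^2$ with $k=1$, and $r'_\ell\le(1+\nu)r_{\ell-1}$. It follows that $\max_\ell M_\ell^2\le(1+o(1))a^2L^3/3$. This proves the last claim.

For the first claim we return to the original coordinates and use Gaussian conditioning, as in \cite{bolthausen}. Reveal $W^{(\ell)}h_{\ell-1}$ for increasing $\ell$, then $W^{(L+1)}$, then $W^{(\ell)\top}b_\ell$ for decreasing $\ell$, and then the randomness of the rule. This determines all the $u_\ell$. Each observation of the weights is linear given the earlier ones. So, conditionally, $W^{(\ell)}$ is a known matrix plus $Q_\ell\widetilde W_\ell\Pi_{\ell-1}$, where the $\widetilde W_\ell$ are fresh copies and $\Pi_\ell$ is the projection onto $h_\ell^\perp$.

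Put $\rho_\ell=|\Pi_\ell D_\ell v_\ell|$. Given also $\widetilde W_1,\dots,\widetilde W_{\ell-1}$, we have $v_\ell=\bar v_\ell+\rho_{\ell-1}Q_\ell\xi_\ell$, with $\bar v_\ell$ known and $\xi_\ell$ standard Gaussian. Project $v_\ell$ onto $\Pi_\ell e_\ell$, and onto an $(N_\ell-3)$-dimensional space of active vectors orthogonal to $h_\ell$, $b_\ell$ and $\bar v_\ell$. This gives
\[
\rho_\ell^2\ge\ip{\Pi_\ell e_\ell}{v_\ell}^2+Y_\ell\rho_{\ell-1}^2
\]
with $k=3$. Projecting $v_L$ onto the inactive vectors orthogonal to $\bar v_L$ likewise gives $r'_L\ge(1-o(1))\rho_{L-1}$. Since $r_L\ge\rho_L$, with high probability
\[
M_L^2\ge(1-o(1))\rho_{L-1}^2\ge(1-o(1))\sum_{\ell<L}\ip{\Pi_\ell e_\ell}{v_\ell}^2 .
\]
The output is positively homogeneous in $z^{(\ell)}$, so $\ip{b_\ell}{h_\ell}=2f$ and $|e_\ell-\Pi_\ell e_\ell|=O(\nu)$. Suppose that all $M_\ell\le1$ and that $\eta=\min_\ell\eta^{(\ell)}>0$. Then $\ip{\Pi_\ell e_\ell}{v_\ell}\ge(1-o(1))\ell\eta-C\nu$. The triangle inequality in $\R^{L-1}$ now gives $(1-o(1))\,\eta L^{3/2}/\sqrt3\le1+C\nu\sqrt L$, and $\nu\sqrt L\to0$.
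\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Now $\nu=o(L^{-3/2})$. We first identify the vectors $u_\ell$ that each class produces.

Diagonal preconditioners produce exactly the vectors $(\lambda_ib_i)$ with $0<\lambda_i\le\kappa\lambda_{i'}$ for all $i,i'$. For general preconditioners, put $K=(\kappa-1)/(2\sqrt\kappa)$. Kantorovich's inequality says that a positive definite operator of condition number at most $\kappa$ turns any vector by an angle of at most $\arctan K$. The negative gradient is a positive multiple of $eh^\top$, so $u=\Delta Wh$ satisfies
\begin{equation}\label{eq:cone}
|Qu|\le K\ip eu,\qquad\ip eu\geq0 .
\end{equation}
Conversely, let $u\ne0$ satisfy \eqref{eq:cone}, and put $k=|Qu|/\ip eu$. Consider the matrix that acts as $\left(\begin{smallmatrix}1&k\\k&1+2k^2\end{smallmatrix}\right)$ on the plane spanned by $e$ and $Qu$, and as the identity on its complement. Its condition number $\kappa'$ satisfies $k=(\kappa'-1)/(2\sqrt{\kappa'})$, so $\kappa'\le\kappa$. Left multiplication by a multiple of this matrix is a preconditioner that produces $u$. Both descriptions are invariant under the sign changes of Lemma \ref{lem:model}.

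\smallskip\noindent\emph{Upper bounds.}
In the diagonal case we may assume $\kappa\le L^2$, by Theorem \ref{thm:main}. Use \eqref{eq:p} with $d_\ell$ replaced by $0$. For general preconditioners, \eqref{eq:cone} gives $\ip pu\le\sqrt\kappa\,\ip eu$. For diagonal ones, let $d$ be the vector of Lemma \ref{lem:clip} with $\delta=\kappa^{-1/3}$. Since \eqref{eq:cone} implies $|u|\le\sqrt\kappa\,\ip eu$,
\[
\ip pu\le\ip{q-d}u+|d||u|+2\ip eu\le C\big(\delta^{-1}+\sqrt{\delta\kappa}\big)\ip eu\le C\kappa^{1/3}\ip eu .
\]
So \eqref{eq:price} holds with $\Lambda=\sqrt\kappa$ and $\Lambda=C\kappa^{1/3}$ respectively. The proofs of \eqref{eq:growth} and \eqref{eq:doubling} used the class of updates only through \eqref{eq:price} and $a_\ell\ge0$. They therefore apply with these values of $\Lambda$, now for all $\psi=2^{-i}c_\gamma\ge L^{-1/2}$. At $j=\lceil L/2\rceil$, together with \eqref{eq:trivial}, they give $s_j\le C\min\{1,\sqrt{\Lambda/L}\}$. Dividing by $j$ yields both upper bounds.

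\smallskip\noindent\emph{Lower bounds.}
Theorem \ref{thm:local} covers $\kappa<2$. By monotonicity in $\kappa$ we may then assume $2\le\kappa\le c_2L^2$, for a small constant $c_2$. Put $\Lambda=\sqrt\kappa$ in the general case and $\Lambda=\kappa^{1/3}$ in the diagonal case. Given $a>0$, we claim that the class contains an active vector $\tilde u$, determined by $\mathcal F$ and $g$, with
\begin{equation}\label{eq:trial2}
\ip b{\tilde u}=a,\qquad\ip{\hat g}{\tilde u}\ge ca\Lambda,\qquad|\tilde u|^2\le Ca^2\kappa .
\end{equation}
In the general case take $\tilde u=a(e+K\hat g)/|b|$. In the diagonal case let $\delta=\kappa^{-1/3}$ and
\[
y_i=\beta_i\,\mathbf 1\{|\beta_i|\le\delta,\ \beta_ig_i>0\}.
\]
Since $\nu=o(\delta)$, Bernstein's inequality gives $\ip\beta y=|y|^2\asymp\delta^3$ and $\ip{\hat g}y\asymp\delta^2$ with probability $1-O(n^{-10})$. Take $\tilde u=\lambda(\beta+(\kappa-1)y)$, with $\lambda$ chosen so that $\ip b{\tilde u}=a$. Then $\lambda\asymp a$ and \eqref{eq:trial2} holds.

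Apply Lemma \ref{lem:build} with $\gamma=1/10$ and the constant sequences $\psi^2=c_3\Lambda/L$ and $a=\psi/(10L)$. For $\mathcal U_\ell$ take the cone \eqref{eq:cone} in the general case. In the diagonal case take the set of $(\lambda_ib_i)$ with $ca\le\lambda_i\le\kappa\lambda_{i'}$ for all $i,i'$. If $c_2$ and $c_3$ are small, then the deterministic hypotheses hold and \eqref{eq:trial2} implies \eqref{eq:trial}. We obtain an update with $\max_\ell M_\ell\le1+\nu$ whose effective rates all have order $a\asymp\Lambda^{1/2}L^{-3/2}$. In the diagonal case we give all the weights entering a neuron the same rate, and then every $\eta_\mu$ is at least $ca$.
\end{proof}

\section{Conclusion}
The $L^{-3/2}$ law of \cite{jelassi} is optimal, down to its constant, among updates computed from the gradient. Per-parameter rates that also use the weights improve it to $L^{-7/6}$ and no further, while general layerwise preconditioners reach $L^{-1}$. Both limits require a condition number of order $L^2$.

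As in the computation of \cite{jelassi}, these results concern the first-order effect of one step on one datapoint, and we make no claim about higher-order terms. Theorem \ref{thm:main} needs $n\gg L\log L$, slightly more than the condition $L/n<c_1$ in \cite{jelassi}. The optimal rates solve a convex program involving all the weights. Whether an inexpensive rule can come close to them is open.

\end{document}
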